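# A Sharp Geometric Threshold for Korpelevich's Extragradient Method with Slowly Decreasing Steps for Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Korpelevich's extragradient method for an everywhere defined Lipschitz accretive operator that has a zero. Neither strong nor inverse strong accretivity is assumed. Let $1<p\le2\le q<\infty$. If $1/p-1/q\le1/2$, then in $L^q(L^p)$ the method with steps $cn^{-\alpha}$ converges weakly to a zero for every $\alpha\in(0,1/2)$, with residual $O(n^{\alpha-1/2})$. Suitable steps that decrease more slowly give a residual of at most $n^{-1/2+o(1)}$. The same holds in all Lebesgue, Sobolev, and Schatten spaces with exponent in $(1,\infty)$, and in every uniformly convex and 2-uniformly smooth space. The threshold is exact: if $1/p-1/q>1/2$, then for $0<c\le1/2$ and every sufficiently small $\alpha\ge0$ the iterates can be unbounded in $\ell_q(\ell_p)$.

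## 1. Introduction and Preliminaries

All Banach spaces are real, and complex spaces are regarded as real ones. We write $a\lesssim b$ if $a\le Kb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unless we say otherwise, $K$ depends only on the exponents $p$ and $q$.

Let $X$ be a smooth Banach space with normalized duality mapping $J$. For $1<p\le2$, the space is *$p$-uniformly smooth* if its modulus of smoothness is $O(t^p)$.

**Lemma 1.** *If $X$ is $p$-uniformly smooth, then there is a constant $K_X$ such that, for all $z,w,d\in X$,*
$$\langle d,Jw\rangle\ge0\quad\Longrightarrow\quad\|z\|^p\le\|z+d\|^p+K_X\|z-w\|^p.\tag{1}$$

*Proof.* Put $j=\|w\|^{p-2}Jw$, with $j=0$ if $w=0$. Xu's inequality [1] states that $\|z\|^p\le\|w\|^p+p\langle z-w,j\rangle+K_X\|z-w\|^p$. By convexity, $\|w\|^p+p\langle z+d-w,j\rangle\le\|z+d\|^p$. These two inequalities give (1). □

A mapping $B$ is *accretive* if $\langle Bx-By,J(x-y)\rangle\ge0$ for all $x,y$ in its domain. An example is $I-T$ with $T$ nonexpansive. If $B:X\to X$ is accretive and $L$-Lipschitz and $0<\lambda L<1$, then the resolvent $R_\lambda=(I+\lambda B)^{-1}$ is defined on $X$ and is nonexpansive. Its fixed points are the zeros of $B$, and $\|x-R_\lambda x\|\le\lambda\|Bx\|$.

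**Lemma 2** (see [2, 3]). *Let $X$ be uniformly convex and uniformly smooth.*

(a) *If $T:X\to X$ is nonexpansive, $x_n$ converges weakly to $x$, and $x_n-Tx_n\to0$, then $Tx=x$.*

(b) *If the mappings $T_n:X\to X$ are nonexpansive and $z_{n+1}=T_nz_n$, then $\langle z_n,J(f_1-f_2)\rangle$ converges for any two common fixed points $f_1,f_2$.*

Let $\Pi_C$ be a sunny nonexpansive retraction of $X$ onto a closed convex set $C$. Aoyama, Iiduka, and Takahashi [4] considered the problem of finding $x^*\in C$ such that
$$\langle Bx^*,J(x-x^*)\rangle\ge0,\quad\forall x\in C.\tag{2}$$
For $C=X$ this is the equation $Bx^*=0$, and the extragradient method of Korpelevich [5] reads
$$y_n=x_n-\lambda_nBx_n,\qquad x_{n+1}=x_n-\lambda_nBy_n,\qquad n\ge1.\tag{3}$$
In Hilbert space the method needs only monotonicity and Lipschitz continuity. With a small constant step, its residual is $O(n^{-1/2})$ [6, 7].

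Ceng, Al-Mezel, and Ansari [8] developed schemes of extragradient type in uniformly convex and 2-uniformly smooth spaces, for sets with $C\pm C\subset C$. As in [4, 9], the operators in their system of variational inequalities are inverse strongly accretive. Under that assumption a short forward step is already nonexpansive, so the second step in (3) is not needed. Forward steps also suffice for weighted $\ell_1$ and $\ell_\infty$ norms in finite dimensions [10]. Mirror-prox methods [11] concern a different class, the monotone operators from $X$ to $X^*$.

This leaves the question whether (3) works for operators that are only Lipschitz and accretive. Korpelevich's argument bounds the squared norm quadratically from both sides, which is possible only in spaces isomorphic to a Hilbert space [12]. One can instead regard (3) as a proximal step with an error of at most $L^2\lambda_n^3\|Bx_n\|$. For $\lambda_n=n^{-\alpha}$, however, summability of $\lambda_n^3$ requires $\alpha>1/3$, whereas rates close to $n^{-1/2}$ require $\alpha$ close to $0$.

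Our aim is to determine for which $1<p\le2\le q<\infty$ every exponent $\alpha\in(0,1/2)$ can be used in $L^q(L^p)$. Theorems 9 and 12 show that the exact condition is
$$\frac1p-\frac1q\le\frac12.\tag{4}$$
All these spaces are uniformly convex and uniformly smooth with moduli of power type, so those properties do not suffice.

**Definition 3.** A sequence of positive steps $\{\lambda_n\}$ is *slowly decreasing* if

(i) for large $n$, $\lambda_n$ is nonincreasing and $\sqrt n\,\lambda_n$ is nondecreasing;

(ii) $\lambda_n\to0$, $\sqrt n\,\lambda_n\to\infty$, and $(\log\lambda_n)^2/\log n\to\infty$.

Examples are $cn^{-\alpha}$ with $0<\alpha<1/2$ and $c\exp(-(\log n)^\gamma)$ with $1/2<\gamma<1$.

Call a Banach space *$p$-planar* if each of its subspaces of dimension at most two is isometric to a subspace of a real $L^p$ space. Closed subspaces of real, complex, or Hilbert-valued $L^p$ are $p$-planar, and these include $W^{k,p}$ with its usual norm. Heinävaara [13] proved that the Schatten class $S_p$ is $p$-planar.

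**From here to the end of Section 2, $1<p\le2\le q<\infty$, the space $Y$ is $p$-planar, and $X=L^q(\mu;Y)$.** Put $F(x)=\|x\|^q/q$ and
$$\Phi_x(w)=F(x+w)-F(x)-\langle w,F'(x)\rangle.$$
The functional $F'(x)$ is a positive multiple of $Jx$, and $\Phi_x'(w)=F'(x+w)-F'(x)$. If $\varphi$ is the corresponding function on $Y$, then $\Phi_x(w)=\int\varphi_{x(\omega)}(w(\omega))\,d\mu(\omega)$.

**Lemma 4.** *For $x,w\in Y$,*
$$(\|x\|+\|w\|)^{q-2}\|w\|^2\lesssim\varphi_x(w).\tag{5}$$
*For $x,w\in X$ and $t\ge1$,*
$$\Phi_x(-w)\asymp\Phi_x(w),\qquad\|w\|^q\lesssim\Phi_x(w)\lesssim(\|x\|+\|w\|)^{q-p}\|w\|^p,\tag{6}$$
$$t^p\Phi_x(w)\lesssim\Phi_x(tw)\lesssim t^2\Phi_x(w)+t^q\|w\|^q\lesssim t^q\Phi_x(w).\tag{7}$$
*In particular, $X$ is uniformly convex and $p$-uniformly smooth.*

*Proof.* Regard $x,w\in Y$ as real functions in $L^p$, and put $I(w)=\int(|x|+|w|)^{p-2}w^2$. Hölder's inequality and pointwise comparison give
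$$(\|x\|+\|w\|)^{p-2}\|w\|^2\le I(w)\le\|w\|^p,\qquad t^pI(w)\le I(tw)\le t^2I(w).$$
We claim that
$$\varphi_x(w)\asymp(\|x\|+\|w\|)^{q-p}I(w).\tag{8}$$
If $\|w\|$ exceeds a large fixed multiple of $\|x\|$, both sides are comparable to $\|w\|^q$. Otherwise normalize $\|x\|=1$ and put $s=\|x+w\|^p$. Then
$$q\varphi_x(w)=\frac qp\bigl(s-1-p\langle w,Jx\rangle\bigr)+\Bigl(s^{q/p}-1-\frac qp(s-1)\Bigr).$$
The first term is comparable to $I(w)$, by the scalar estimate
$$|a+b|^p-|a|^p-p|a|^{p-1}(\operatorname{sgn}a)b\asymp(|a|+|b|)^{p-2}b^2.$$
The second term is nonnegative and is $\lesssim(s-1)^2\lesssim\|w\|^2\lesssim I(w)$. This proves (8).

Formula (8) gives (5), and also (6) and the first inequality of (7) for $\varphi$. It further gives $\varphi_x(tw)\lesssim t^2\varphi_x(w)$ when $t\|w\|\le\|x\|$, and $\varphi_x(tw)\lesssim t^q\|w\|^q$ otherwise. Now integrate, using Hölder's inequality for the last bound in (6). □

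**Lemma 5.** *For $x,a,b\in X$ and $\epsilon>0$,*
$$\Phi_x(a\pm b)\lesssim\Phi_x(a)+\Phi_x(b),\qquad\Phi_{x+a}(b)\lesssim\Phi_x(a)+\Phi_x(b),\tag{9}$$
$$|\langle b,\Phi_x'(a)\rangle|\le\epsilon\,\Phi_x(a)+K_\epsilon\Phi_x(b).\tag{10}$$

*Proof.* The first inequality follows from convexity, (6), and (7). The second follows from
$$\Phi_{x+a}(b)+\Phi_{x+a}(-b)=\Phi_x(a+b)+\Phi_x(a-b)-2\Phi_x(a).$$
For (10), take $t$ large in $\pm t\langle b,\Phi_x'(a)\rangle\le\Phi_x(a\pm tb)\lesssim\Phi_x(a)+t^q\Phi_x(b)$. □

## 2. Extragradient Scheme and Its Residual Estimates

In Hilbert space the residual $\|Bx_n\|$ is nonincreasing for small steps [6]. In this section we prove a substitute in $X=L^q(\mu;Y)$, without assuming (4). The difficulty is that a vector much shorter than $w$ can have a much larger value of $\Phi_x$ than $w$. We use accretivity at auxiliary points to exclude this for the increments of $B$ that occur in (3).

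In the next two lemmas, $A:X\to X$ is $h$-Lipschitz, $I-A$ is nonexpansive, and $A0=0$. The number $h>0$ is sufficiently small in terms of $p$ and $q$, and $M=\lfloor h^{-1/3}\rfloor$. We fix $z\ne0$ and $\tau\ge0$ such that
$$\langle Az,\ell\rangle\le\tau,\qquad\text{where }\ell=F'(z),$$
and we write $\Phi=\Phi_z$.

Suppose that $a'-a=r(z+w)$ with $r>0$, and let $b=(Aa'-Aa)/r$. Nonexpansiveness gives $F(z+w-b)\le F(z+w)$, that is,
$$\Phi(w-b)\le\Phi(w)+\langle b,\ell\rangle.\tag{11}$$
This is a form of the approximate affinity used by Bruck [14]. For $1\le i\le M$ put
$$b_i=M\Bigl(A\bigl(\tfrac iMz\bigr)-A\bigl(\tfrac{i-1}Mz\bigr)\Bigr),\qquad\sigma_i=\langle b_i,\ell\rangle.$$
By (11) with $w=0$, and by telescoping,
$$\Phi(b_i)\lesssim\sigma_i,\qquad\frac1M\sum_ib_i=Az,\qquad\frac1M\sum_i\sigma_i\le\tau.\tag{12}$$

**Lemma 6.** *We have*
$$\|Az\|^q\lesssim M^{2-q}\tau,\qquad\Phi(Mb_i)\lesssim M^2(\tau+\sigma_i)\quad(1\le i\le M).$$

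*Proof.* By (7), (12), and Jensen's inequality, it suffices to prove that
$$\|b_i\|^q\lesssim M^{2-q}(\tau+\sigma_i).\tag{13}$$
Replacing $A$ by $x\mapsto Az-A(z-x)$ preserves the hypotheses and reverses the order of the $b_i$. We may therefore assume that $r=i/M\le2/3$.

Let $b$ equal $b_i$ on $E=\{\omega:M\|b_i(\omega)\|>\|z(\omega)\|\}$ and vanish elsewhere. Applying (5) off $E$ gives
$$\|b_i-b\|^q\lesssim M^{2-q}\Phi(b_i)\lesssim M^{2-q}\sigma_i.$$
Put $g=A(rz-b)-A(rz)$, so that $\|g\|\le h\|b\|$. Apply (11) to the points $z$ and $rz-b$. Since $\langle A(rz),\ell\rangle\ge0$ and $\Phi(b)\le\Phi(b_i)$, we obtain
$$\langle g,\ell\rangle\le\tau+\Phi\bigl(b/(1-r)\bigr)\lesssim\tau+\sigma_i.$$
Accretivity of $A$ at the points $rz-b$ and $(r-1/M)z$ gives
$$0\le\langle b_i+Mg,F'(z-Mb)\rangle=\sigma_i+M\langle g,\ell\rangle+\langle b_i+Mg,\Phi'(-Mb)\rangle.$$
The functional $\Phi'(-Mb)$ is supported on $E$. By the definition of $E$, its norm is $\lesssim(M\|b\|)^{q-1}$. Hence
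$$-\langle b_i,\Phi'(-Mb)\rangle\ge\frac{\Phi(-Mb)}M\gtrsim M^{q-1}\|b\|^q,\qquad|\langle Mg,\Phi'(-Mb)\rangle|\lesssim hM\cdot M^{q-1}\|b\|^q.$$
Since $hM$ is small, it follows that $M^{q-1}\|b\|^q\lesssim M(\tau+\sigma_i)$. This proves (13). □

**Lemma 7.** *Suppose that $o\in X$ satisfies*
$$\Phi(o)\le\tau,\qquad\langle Ao,\ell\rangle\ge-\tau,\qquad\|o\|\le2\|Az\|.$$
*Then there is $K=K(p,q)$ such that, for every integer $\nu\ge1$,*
$$\Phi(Ao)\lesssim K^\nu h^{(p-1)^2/3}\,\tau+h^{\nu/2}\|z\|^q.\tag{14}$$

*Proof.* By scaling we may assume that $\|z\|=1$. By (12), there is an index $1\le i\le\lceil M^{2-p}\rceil$ such that
$$\sigma_i+\sigma_{i+1}\le2M^{p-1}\tau.$$
Put $r=i/M$, so that $r\le2M^{1-p}\le1/2$, and let $f=A(o+rz)-A(rz)$.

We first compare $Ao$ with $f$. Let $a\in\{0,o\}$. Inequality (11), applied to $z$ and $a+rz$, gives $\langle A(a+rz),\ell\rangle\lesssim\tau$. Thus $\langle A(a+rz)-Aa,\ell\rangle\lesssim\tau$. Applying (11) to $a+rz$ and $a$, and then using (7), we get
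$$\Phi\bigl(A(a+rz)-Aa\bigr)\lesssim r^p\,\Phi\Bigl(\frac{A(a+rz)-Aa}r\Bigr)\lesssim r^{p-1}\tau.$$
Therefore
$$\Phi(Ao-f)\lesssim M^{-(p-1)^2}\tau.\tag{15}$$

To estimate $f$, define
$$G(w)=M\bigl(A(rz+w/M)-A(rz)\bigr),\qquad\Psi(w)=\Phi(w)+\Phi(-w).$$
The mapping $G$ is accretive and $h$-Lipschitz, and
$$G(0)=0,\qquad G(z)=b_{i+1},\qquad G(-z)=-b_i,\qquad G(Mo)=Mf.$$
Add the accretivity inequalities for the pairs $(w,-z)$ and $(z,w)$. Since $\Psi'(w)=F'(z+w)-F'(z-w)$, the result is
$$-\langle G(w),\Psi'(w)\rangle\le\sigma_i+\sigma_{i+1}+\langle b_i,\Phi'(w)\rangle+\langle b_{i+1},\Phi'(-w)\rangle.$$
Multiply by $M$. By (10) and Lemma 6, the right side is then at most $\frac12\Psi(w)+O(M^{p+1}\tau)$. Convexity gives
$$\Psi(w)\le\Psi(w+MG(w))-M\langle G(w),\Psi'(w)\rangle,$$
so $\Psi(w)\lesssim\Psi(w+MG(w))+M^{p+1}\tau$. By (6) and (9),
$$\Phi(MG(w))\lesssim\Phi(w+MG(w))+M^{p+1}\tau,\quad\forall w\in X.\tag{16}$$

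We now use the resolvent of $G$ repeatedly, in the spirit of the Kallman–Rota inequality [15]. Put $g_0=0$, and define $w_j$ and $g_j$ by
$$w_j+MG(w_j)=Mo+Mg_{j-1},\qquad g_j=G(w_j).$$
The equation for $w_j$ is solvable because $hM\le1/2$. From
$$\|g_j-Mf\|\le h\|w_j-Mo\|=hM\|g_j-g_{j-1}\|$$
we obtain $\|g_j-Mf\|\le2hM\|g_{j-1}-Mf\|$. Consequently,
$$\|Mg_\nu-M^2f\|\le(2hM)^\nu hM^2\|o\|\le h^{\nu/2}.\tag{17}$$
By (7) and Lemma 6, $\Phi(Mo)\lesssim M^2\tau$. Hence (16) gives
$$\Phi(Mg_j)\lesssim\Phi(Mg_{j-1})+M^{p+1}\tau,$$
and so $\Phi(Mg_\nu)\le K^\nu M^{p+1}\tau$ for a suitable $K\ge1$. Combining this with (6), (7), and (17), we find
$$\Phi(f)\lesssim M^{-2p}\Phi(M^2f)\lesssim K^\nu M^{1-p}\tau+h^{\nu/2}.$$
Together with (15), this proves (14). □

**Proposition 8.** *Let $B:X\to X$ be accretive and $L$-Lipschitz, and let (3) be run with slowly decreasing steps. Then, for all large $m$,*
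$$\sup_{n\ge m}\|Bx_n\|\le2\|Bx_m\|,\qquad\sum_{n\ge m}\|By_n-Bx_n\|^q\lesssim(L\lambda_m)^{(q-2)/3}\|Bx_m\|^q.\tag{18}$$

*Proof.* If some $Bx_n$ vanishes, the sequence is constant from then on, so we exclude this case. Put
$$h_n=L\lambda_n,\quad u_n=Bx_n,\quad v_n=By_n,\quad e_n=v_n-u_n,\quad f_n=v_n-u_{n+1}.$$
Then $y_n-x_{n+1}=\lambda_ne_n$, $\|e_n\|\le h_n\|u_n\|$, and $\|f_n\|\le h_n\|e_n\|$. Accretivity at $x_n$ and $x_{n+1}$ gives
$$\delta_n:=\langle f_n-e_n,F'(v_n)\rangle\ge0.$$
Set $\tau_n=\delta_n+\Phi_{v_n}(-e_n)+\Phi_{v_n}(-f_n)$. Expanding $F$ at $v_n$, we obtain the identity
$$F(u_{n+1})-F(u_n)=2\Phi_{v_n}(-f_n)-\tau_n.\tag{19}$$

Fix a large $n$. We omit the index $n$, and a prime on a vector or a step denotes the index $n+1$. Define
$$Aw=BR_\lambda(x_{n+1}+\lambda u'+\lambda w)-u',\qquad z=v+f-e,\qquad o=e+f.$$
Then $A$ is $h$-Lipschitz and $A0=0$. Since $\lambda BR_\lambda=I-R_\lambda$, the mapping $I-A$ is nonexpansive. For $w=z$ and $w=o$, the arguments of $R_\lambda$ are $x_n+\lambda u$ and $y_n+\lambda v$, respectively. Hence
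$$Az=f-e,\qquad Ao=f,\qquad\|o\|\le2\|Az\|,\qquad\|z\|\asymp\|u\|.$$
Lemma 5 gives $\langle Az,F'(z)\rangle\lesssim\tau_n$ and $\Phi_z(o)\lesssim\tau_n$. In particular, by Lemma 6,
$$\|e_n\|^q\lesssim h_n^{(q-2)/3}\tau_n.\tag{20}$$

The remaining hypothesis of Lemma 7 comes from the next step of the iteration. Put $\bar\tau=\tau_n+\tau_{n+1}$. Since $v-f=u'=v'-e'$, two changes of base point in (9) show that $\Phi_v$ is $O(\bar\tau)$ at each of $e,f,e',f'$. Accretivity at $y_n$ and $x_{n+2}$ reads
$$0\le\bigl\langle f+f'-e',\,F'\bigl(v'+(\lambda/\lambda')e\bigr)\bigr\rangle.$$
Here $1\le\lambda/\lambda'\le2$ and $v'=v+e'-f$. By (10), the right side equals $\langle f,F'(z)\rangle+\delta_{n+1}+O(\bar\tau)$. Thus Lemma 7 applies, with $\tau$ a constant multiple of $\bar\tau$.

Take $\nu=\lceil4\log n/\log(1/h_n)\rceil$. Then $h_n^{\nu/2}\le n^{-2}$, and $K^\nu h_n^{(p-1)^2/3}\to0$ by Definition 3(ii). Therefore
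$$\Phi_z(f)\le o(1)\bar\tau+O(n^{-2})F(u_n).$$
For $t\ge1$, (7) and (9) give $\Phi_v(-f)\lesssim t^{-p}\bar\tau+t^q\Phi_z(f)$. Fix $t$ large. For all large $n$ we then have
$$\Phi_{v_n}(-f_n)\le\tfrac1{16}(\tau_n+\tau_{n+1})+O(n^{-2})F(u_n).\tag{21}$$

Let $V_n=F(u_n)-\tau_n/8$. By (6), $\tau_n\lesssim h_nF(u_n)$, so $V_n/F(u_n)\to1$. From (19) and (21),
$$V_{n+1}\le\bigl(1+O(n^{-2})\bigr)V_n-\tfrac34\tau_n.$$
This gives the first inequality in (18), as well as $\sum_{n\ge m}\tau_n\lesssim F(u_m)$. The second inequality now follows from (20). □

## 3. Extragradient Scheme and Its Convergence Criteria

We now prove convergence under condition (4). The same argument covers the spaces considered in [8], for which Section 2 is not needed.

**Theorem 9.** *Let $X$ satisfy one of the following conditions:*

(a) *$X$ is uniformly convex and 2-uniformly smooth;*

(b) *$X=L^q(\mu;Y)$, where $Y$ is $p$-planar, $1<p\le2\le q<\infty$, and $1/p-1/q\le1/2$.*

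*Let $B:X\to X$ be Lipschitz and accretive, with $B^{-1}0\ne\emptyset$, and let $\{\lambda_n\}$ be slowly decreasing. Then, for every $x_1\in X$, the sequence $\{x_n\}$ generated by (3) converges weakly to a zero of $B$, and*
$$\|Bx_n\|=O\Bigl(\frac1{\lambda_n\sqrt n}\Bigr).\tag{22}$$

*Proof.* In case (a) put $p=2$, so that $X$ is $p$-uniformly smooth in both cases. In this proof, implicit constants may also depend on $X$ and on the Lipschitz constant of $B$. We may assume that no $Bx_n$ vanishes. Fix a zero $x^*$, and put
$$d_n=x_n-x_{n+1},\qquad\varepsilon_n=y_n-x_{n+1},$$
$$a_N=\max_{n\le N}\sqrt n\,\|d_n\|,\qquad\rho_N=\max_{n\le N+1}\|x_n-x^*\|.$$
For large $n$ we have $\|d_n\|\asymp\lambda_n\|Bx_n\|$. The main task is to show that $\{a_N\}$ is bounded.

We first estimate the errors $\varepsilon_n$. For all large $m$ and all $N\ge m$,
$$\sum_{n=m}^{\min(2m,N)}\|\varepsilon_n\|^p\lesssim\Bigl(\frac{a_N}{\log^2m}\Bigr)^p.\tag{23}$$
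Indeed, $\lambda_m$ decays faster than every negative power of $\log m$. In case (a), (23) follows from
$$\|\varepsilon_n\|\lesssim\lambda_n\|d_n\|\le\lambda_na_N/\sqrt n.\tag{24}$$
In case (b), Hölder's inequality and (18) bound the $p$th root of the sum by a constant multiple of
$$m^{1/p-1/q-1/2}\,\lambda_m^{(q-2)/(3q)}\,a_N.$$
If $q>2$, the power of $m$ is nonpositive and that of $\lambda_m$ is positive. If $q=2$, the power of $m$ is negative. This proves (23).

Suppose that $z_n=z_{n+1}+\lambda_nBz_{n+1}$. Apply Lemma 1 with $z=x_{n+1}-z_{n+1}$, $w=y_n-z_{n+1}$, and $d=\lambda_n(By_n-Bz_{n+1})$. We obtain
$$\|x_{n+1}-z_{n+1}\|^p\le\|x_n-z_n\|^p+K_X\|\varepsilon_n\|^p.\tag{25}$$
Take $z_n=x^*$ and sum (23) over dyadic blocks. For every large $n_1$ and every $N\ge n_1$, this gives
$$\rho_N\le\rho_{n_1}+O(a_N/\log n_1).\tag{26}$$

Next we bound $\|d_N\|$ in terms of $\rho_N$. We use a perturbed form of Kobayashi's recursion [16] and a random walk, as in the study of asymptotic regularity in [17, 18]. Let $N$ be large, let $m=\lceil N/2\rceil$, and put $D(i,j)=\|x_{i+1}-x_{j+1}\|$. For $m\le j<i\le N$, apply Lemma 1 with
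$$z=x_{i+1}-x_{j+1},\qquad w=y_i-y_j,\qquad d=\tfrac12\lambda_i(By_i-By_j).$$
We have
$$z+d=\tfrac12(x_i-x_{j+1})+\tfrac12(x_{i+1}-x_j)+\tfrac12(1-\lambda_i/\lambda_j)d_j,$$
and $0\le1-\lambda_i/\lambda_j\le(i-j)/m$ by Definition 3(i). Hence
$$D(i,j)^p\le\Bigl(\frac{D(i-1,j)+D(i,j-1)}2+\frac{2a_N(i-j)}{N^{3/2}}\Bigr)^p+K_X\|\varepsilon_i-\varepsilon_j\|^p.$$
Put $b=a_N/(\sqrt N\log^2N)$ and $W(i,j)=\bigl(D(i,j)-b(i-j)\bigr)_+$. Replace $D(i',j')$ on the right by its upper bound $b(i'-j')+W(i',j')$, and use $(\psi^p+s)^{1/p}\le\psi+s\psi^{1-p}$. The result is
$$W(i,j)\le\frac{W(i-1,j)+W(i,j-1)}2+\frac{2a_N(i-j)}{N^{3/2}}+\frac{2K_X(\|\varepsilon_i\|^p+\|\varepsilon_j\|^p)}{(b(i-j))^{p-1}}.\tag{27}$$

Start at $(n,n-1)$, and at each step decrease one of the two indices, each with probability $1/2$. Stop when the indices meet or after $t$ steps, where $1\le t\le N/8$. The gap $i-j$ is a simple random walk started at $1$ and absorbed at $0$. It has three standard properties:

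- its expectation remains $1$;
- it survives $s$ steps with probability at most $(s+1)^{-1/2}$;
- its expected number of visits to any positive level is at most $2$.

Separating the levels below and above $\sqrt N$, we see that the expected sum of $(i-j)^{1-p}$ before stopping is $\lesssim N^{1-p/2}\log N$.

Let $\mathcal I=\{N\}$ in case (a), and let $\mathcal I$ be the set of integers in $[3N/4,N]$ in case (b). By (24) or (23), respectively, the mean of $\|\varepsilon_n\|^p$ over any translate of $\mathcal I$ in $[m,N]$ is $\lesssim b^pN^{p/2-1}$. Iterate (27) along the walk and average over $n\in\mathcal I$. Since $D(n,n-1)=\|d_n\|$, $W(i,i)=0$, and $W\le2\rho_N$, we obtain
$$\min_{n\in\mathcal I}\|d_n\|\lesssim\frac{\rho_N}{\sqrt t}+\frac{t\,a_N}{N^{3/2}}+b\log N.$$
In both cases $\|d_N\|$ is at most a constant multiple of the left side; in case (b) this follows from (18). Choose $t=\lfloor\kappa N\rfloor$ with $\kappa>0$ small and fixed. Then, for some constant $K_1$ and all large $N$,
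$$\sqrt N\,\|d_N\|\le K_1\rho_N+\tfrac14a_N.$$
Now fix $n_1$ large in (26). There is a constant $K_2$ such that $\sqrt N\|d_N\|\le K_2+\frac12a_N$ for every $N$. Hence $a_N\le2K_2$.

This proves (22), and so $Bx_n\to0$. By (23) and (26), $\sum_n\|\varepsilon_n\|^p<\infty$ and $\{x_n\}$ is bounded.

It remains to prove weak convergence. By Lemma 2(a), applied to a resolvent, every weak cluster point of $\{x_n\}$ is a zero of $B$. Let $f_1,f_2$ be two such points. For large $m$, put $z_m=x_m$ and $z_{n+1}=R_{\lambda_n}z_n$ for $n\ge m$. By (25),
$$\sup_{n\ge m}\|x_n-z_n\|^p\le K_X\sum_{n\ge m}\|\varepsilon_n\|^p,$$
and the right side tends to $0$ as $m\to\infty$. Lemma 2(b) therefore shows that $\langle x_n,J(f_1-f_2)\rangle$ is a Cauchy sequence. Passing to the limit along the two subsequences gives $\|f_1-f_2\|^2=0$. Since $X$ is reflexive, the proof is complete. □

**Corollary 10.** *Let $X$ be uniformly convex and 2-uniformly smooth, or $p$-planar for some $1<p<\infty$. Let $C$ be a nonempty closed convex set with $C\pm C\subset C$, and let $\Pi_C$ be a sunny nonexpansive retraction of $X$ onto $C$. Suppose that $B:C\to X$ is Lipschitz and accretive and that (2) has a solution. Then, for slowly decreasing steps and every $x_1\in C$, the sequence $\{x_n\}$ generated by*
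$$y_n=\Pi_C(x_n-\lambda_nBx_n),\qquad x_{n+1}=\Pi_C(x_n-\lambda_nBy_n)$$
*converges weakly to a solution of (2), and $\|\Pi_CBx_n\|=O(1/(\lambda_n\sqrt n))$.*

*Proof.* The set $C$ is a closed subspace. It satisfies (a) of Theorem 9, except possibly when $X$ is $p$-planar with $p<2$. In that case it satisfies (b), with $Y=C$, $q=2$, and $\mu$ a point mass.

The retraction satisfies $\langle x-\Pi_Cx,J(y-\Pi_Cx)\rangle\le0$ for $y\in C$ [19]. Hence $\langle x-\Pi_Cx,Jy\rangle=0$ for all $y\in C$. This relation determines $\Pi_Cx$, so $\Pi_C$ is linear. It also shows that $\Pi_CB$ is accretive on $C$ and that its zeros are the solutions of (2). Apply Theorem 9 to $\Pi_CB$. □

**Remark 11.** These results relate to [4, 8, 9] as follows.

(a) Inverse strong accretivity is replaced by accretivity and Lipschitz continuity. No weak continuity of $J$ is assumed.

(b) The spaces $L^r$, $W^{k,r}$, and $S_r$ are covered for every $1<r<\infty$, including the range $r<2$, where 2-uniform smoothness fails.

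(c) For $\lambda_n=c\exp(-(\log n)^\gamma)$ with $1/2<\gamma<1$, the bound (22) is $n^{-1/2+o(1)}$. Its exponent agrees with the Hilbert space rate in [6, 7].

(d) The convergence is weak, as in Korpelevich's theorem in Hilbert space. The modified schemes in [8, 9] converge strongly under their stronger hypotheses.

## 4. Extragradient Scheme and Its Divergence Criteria

We now show that (4) is necessary, even for operators of the form $I-T$ with $T$ nonexpansive.

**Theorem 12.** *Let $1<p\le2\le q<\infty$, and suppose that $\chi:=1/p-1/q-1/2>0$. Let $\{\lambda_n\}$ be any sequence such that*
$$c_0n^{-\chi/5}\le\lambda_n\le\tfrac12,\quad\forall n\ge1,$$
*for some $c_0>0$. Then there are a nonexpansive self-mapping $T$ of $\ell_q(\ell_p)$ with $T0=0$ and a point $x_1$ for which the sequence $\{x_n\}$ generated by (3), with $B=I-T$, is unbounded.*

The idea is that a rotation lasting $N$ steps can drive an oscillation of size about $N^{-1/2-1/q}$ in another $\ell_q$-summand. Inside an $\ell_p$-summand, an oscillation of size $s$ adds about $s^p$ to the norm at each step. Up to powers of the step size, the total gain is $Ns^p\approx N^{p\chi}$.

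*Proof.* Fix $\Gamma\ge1$, let $m$ be a large integer, and put $N=m^2$. Consider the space of quadruples $x=(c,o,u,\xi)\in\ell_q^m\times\mathbb R\times\mathbb R\times\ell_p^2$ with
$$\|x\|^q=\|c\|^q+|o|^q+\Gamma|u|^q+\|\xi\|^q.$$
We construct a nonexpansive self-mapping $T$ of this space, with $T0=0$, and an orbit of (3) such that
$$\|x_1\|\le3,\qquad\|x_N\|\ge\tfrac12\Gamma^{1/q}.\tag{28}$$

*Step 1: the form of $T$.* Put $\theta=N^{-1/q}$. Let $s\in(0,1)$ be chosen later, and put
$$\kappa=\frac{s^p}{4\Gamma},\qquad H(t)=\kappa\min(t_+,1).$$
Define $Q(r,w,k)=(\min(r,w),k')\in\ell_p^2$, where $k'$ is the point of the interval $[-(r-w)_+/2,\,(r-w)_+/2]$ nearest to $k$.

Let $\vartheta(c)$ be a real $\theta/2$-Lipschitz function with $\vartheta(0)=0$. Let $w(c,o)\ge0$ and $k(c,o)$ be real functions that are $1/6$-Lipschitz for the metric
$$\varrho=\max(\theta\|\Delta c\|,|\Delta o|).$$
Here $\Delta$ denotes the difference between the values at two points. With $S$ the cyclic shift on $\ell_q^m$, define
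$$T(c,o,u,\xi)=\Bigl((1-\tfrac1N)Sc,\ \vartheta(c),\ \tilde u,\ Q\bigl(\tilde r,w(c,o),k(c,o)\bigr)\Bigr),$$
where
$$\tilde u=u+H(\|\xi\|-u),\qquad\tilde r=\|\xi\|-\Gamma H(\|\xi\|-u).$$
Clearly $T0=0$.

To prove nonexpansiveness, write $r=\|\xi\|$. For some $\kappa'\in[0,\kappa]$,
$$\Delta\tilde u=(1-\kappa')\Delta u+\kappa'\Delta r,\qquad\Delta\tilde r=\Gamma\kappa'\Delta u+(1-\Gamma\kappa')\Delta r.$$
By convexity, $\Gamma|\Delta\tilde u|^q+|\Delta\tilde r|^q\le\Gamma|\Delta u|^q+\|\Delta\xi\|^q$.

The mapping $Q$ is continuous and piecewise linear, with pieces $(r,0)$, $(w,k)$, and $(w,\pm(r-w)/2)$. Integration along a segment therefore gives
$$\|\Delta Q\|\le\max\bigl(|\Delta\tilde r|,\ \tfrac13\varrho,\ \tfrac14\varrho+\tfrac12|\Delta\tilde r|\bigr)\le\max\bigl(|\Delta\tilde r|,\tfrac12\varrho\bigr).$$
Since $|\Delta\vartheta|\le\varrho/2$ and $\varrho^q\le\|\Delta c\|^q/N+|\Delta o|^q$, we conclude that
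$$\|\Delta T\|^q\le(1-\tfrac1N)\|\Delta c\|^q+\Gamma|\Delta u|^q+\|\Delta\xi\|^q+2(\varrho/2)^q\le\|\Delta x\|^q.$$

We shall prescribe $\vartheta,w,k$ on finite sets. By McShane's theorem [20], real Lipschitz functions extend with the same constant, and we take the positive part of the extension of $w$. Below, $\lambda=\min_{n\le N}\lambda_n$, and a bar marks a component of $y_n$.

*Step 2: the component $c$.* Let $\phi=2\pi/m$. For $\zeta\in\mathbb C$ put
$$c(\zeta)=m^{-1/q}\bigl(\operatorname{Re}(\zeta e^{ij\phi})\bigr)_{j=1}^m.$$
Then $|\zeta|/\sqrt2\le\|c(\zeta)\|\le|\zeta|$ and $Sc(\zeta)=c(e^{i\phi}\zeta)$. Start from $c_1=c(1)$, and put $b=1-(1-1/N)e^{i\phi}$. Scheme (3) gives
$$c_n=c(\zeta_n),\qquad\bar c_n=c\bigl((1-\lambda_nb)\zeta_n\bigr),\qquad\zeta_{n+1}=(1-\lambda_nb+\lambda_n^2b^2)\zeta_n.$$
Taylor expansion yields
$$\log\frac{\zeta_{n+1}}{\zeta_n}=i\lambda_n\phi-\lambda_n\phi^2\Bigl(\frac12+\frac1{4\pi^2}+\frac{\lambda_n}2\Bigr)+O(\lambda_n\phi^3).$$
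For large $m$ it follows that $e^{-2\pi^2}\le|\zeta_n|\le1$ when $n\le N$.

Let $n<n'\le N$ and $\sigma=\sum_{n\le j<n'}\lambda_j$. If $\sigma\phi\le1$, the argument of $\zeta_{n'}/\zeta_n$ lies in $[\lambda\phi/2,2]$. Otherwise its modulus is at most $e^{-\phi/3}$. In both cases $|\zeta_n-\zeta_{n'}|\gtrsim\lambda\phi$. Also $\|\bar c_n-c_{n+1}\|=O(\phi^2)=o(\lambda\phi)$, because $\chi/5<1/2$.

Put $E_0=\{0\}$, $E_1=\{c_1\}$, and $E_n=\{c_n,\bar c_{n-1}\}$ for $2\le n\le N$. We have shown that there is a number $d\asymp\lambda N^{-1/2-1/q}$ such that
$$\theta\operatorname{dist}(E_n,E_{n'})\ge d,\qquad0\le n<n'\le N.\tag{29}$$

*Step 3: the component $o$.* Let $\vartheta(0)=0$, and let $\vartheta$ take a constant value $\vartheta_n\in\{\pm d/4\}$ on $E_n$ for $n\ge1$. By (29), every choice of signs gives a $\theta/2$-Lipschitz function. Start from $o_1=0$ and $\vartheta_1=d/4$. The scheme gives
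$$\bar o_n=o_n+\lambda_n(\vartheta_n-o_n),\qquad o_{n+1}=o_n+\lambda_n(\vartheta_{n+1}-\bar o_n).$$
The two choices of $\vartheta_{n+1}$ lead to values of $o_{n+1}$ that differ by $\lambda_nd/2$. Choose one for which $|o_{n+1}-\bar o_n|\ge\lambda d/4$.

The $(c,o)$-components of $x_1,\dots,x_N,y_1,\dots,y_{N-1}$ are now pairwise at $\varrho$-distance at least $\lambda d/4$.

*Step 4: the component $\xi$.* Put
$$s=\frac{\lambda^3d}{120},\qquad\beta=\frac{5s}{\lambda^2},\qquad g_n=(-1)^ns,\qquad k_n=\frac{g_n}{\lambda_n}\Bigl(\frac2{\lambda_n}-1+\lambda_n\Bigr).$$
Then $|k_n|\le2s/\lambda^2$, and $\beta\to0$ as $m\to\infty$. Prescribe
$$(w,k)(c_n,o_n)=(1-\beta,k_n),\qquad(w,k)(\bar c_n,\bar o_n)=(1-\lambda_n\beta,0).$$
The prescribed values of each function differ by at most $\beta=\lambda d/24$. By Step 3, both functions are $1/6$-Lipschitz. The mapping $T$ is now defined.

Start from $\xi_1=(1,g_1)$ and $u_1=0$. We show by induction that $\xi_n=(1,g_n)$ for $n\le N$. Recall that $0\le\Gamma H\le s^p/4$.

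At $x_n$ we have $\tilde r\ge1-s^p/4\ge(1-\beta)+2|k_n|$. The last component of $Tx_n$ is therefore $(1-\beta,k_n)$, and
$$\bar\xi_n=(1-\lambda_n\beta,\ 2g_n/\lambda_n).$$
Consequently,
$$\|\bar\xi_n\|-(1-\lambda_n\beta)\ge(1+s^p)^{1/p}-1\ge s^p/4.$$
Thus $\tilde r\ge1-\lambda_n\beta$ at $y_n$, and the last component of $Ty_n$ is $(1-\lambda_n\beta,0)$. It follows that $\xi_{n+1}=(1,g_n)-(0,2g_n)=(1,g_{n+1})$.

*Step 5: growth of the component $u$.* We have
$$\bar u_n\le u_n+\kappa,\qquad u_{n+1}=u_n+\lambda_nH(\|\bar\xi_n\|-\bar u_n).$$
So $u_n$ is nondecreasing. For large $m$, it increases by at least $\lambda\kappa/4$ whenever $u_n\le1/2$. Since $\lambda\ge c_0N^{-\chi/5}$,
$$N\lambda\kappa\asymp\Gamma^{-1}\lambda^{1+4p}N^{p\chi}\ge\Gamma^{-1}c_0^{1+4p}N^{(p-1)\chi/5}\longrightarrow\infty.$$
Hence $u_N\ge1/2$ for large $m$. This proves (28).

*Step 6: one mapping on $\ell_q(\ell_p)$.* For each $j\ge1$, carry out the construction with $\Gamma=4^{jq}$. Replace the resulting mapping $T_j$ by $x\mapsto2^{-j}T_j(2^jx)$, and multiply its orbit by $2^{-j}$. The new orbit starts at norm at most $3\cdot2^{-j}$ and reaches norm at least $2^{j-1}$.

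These finite-dimensional spaces are isometric to coordinate subspaces of $\ell_q(\ell_p)$ lying in disjoint groups of $\ell_p$-summands. Let $T$ be the direct sum of the rescaled mappings, equal to zero in all other coordinates. Let $x_1$ be the sum of the starting points. Then $T$ is nonexpansive, $T0=0$, and the orbit of $x_1$ is unbounded. □

**Corollary 13.** *Let $1<p\le2\le q<\infty$, and let $X$ be $\ell_q(\ell_p)$ or $L^q(0,1;L^p(0,1))$. Consider (3) with arbitrary starting points and arbitrary Lipschitz accretive operators $B:X\to X$ that have a zero. The following statements are equivalent:*

(a) *$1/p-1/q\le1/2$;*

(b) *for all slowly decreasing steps, the iterates always converge weakly to a zero;*

(c) *for every $\alpha\in(0,1/2)$ and $\lambda_n=\frac12n^{-\alpha}$, the iterates are always bounded.*

*Proof.* Theorem 9 gives (a)⇒(b), and (b)⇒(c) is immediate. If (a) fails, Theorem 12 contradicts (c) in $\ell_q(\ell_p)$ for $0<\alpha\le\chi/5$. The space $L^q(0,1;L^p(0,1))$ contains an isometric copy of $\ell_q(\ell_p)$ that is the range of a projection of norm one. Composing $T$ with this projection transfers the example. □

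**Remark 14.** Theorem 12 includes every constant step in $(0,1/2]$, however small. On the convergent side, Theorem 9 makes no assertion about constant steps. Corollary 10 treats subspace constraints, as in [8], and does not cover general convex sets. We do not claim that the exponent $\chi/5$ is optimal.

## References

[1] H.-K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis*, vol. 16, pp. 1127–1138, 1991.

[2] F. E. Browder, "Semicontractive and semiaccretive nonlinear mappings in Banach spaces," *Bulletin of the American Mathematical Society*, vol. 74, pp. 660–665, 1968.

[3] S. Reich, "Weak convergence theorems for nonexpansive mappings in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 67, pp. 274–276, 1979.

[4] K. Aoyama, H. Iiduka, and W. Takahashi, "Weak convergence of an iterative sequence for accretive operators in Banach spaces," *Fixed Point Theory and Applications*, vol. 2006, Article ID 35390, 2006.

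[5] G. M. Korpelevich, "An extragradient method for finding saddle points and for other problems," *Èkonomika i Matematicheskie Metody*, vol. 12, pp. 747–756, 1976.

[6] E. Gorbunov, N. Loizou, and G. Gidel, "Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity," arXiv:2110.04261.

[7] Y. Cai, A. Oikonomou, and W. Zheng, "Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities," arXiv:2204.09228.

[8] L.-C. Ceng, S. A. Al-Mezel, and Q. H. Ansari, "Implicit and explicit iterative methods for systems of variational inequalities and zeros of accretive operators," *Abstract and Applied Analysis*, vol. 2013, Article ID 631382, 2013.

[9] H. Zegeye and N. Shahzad, "Extragradient method for solutions of variational inequality problems in Banach spaces," *Abstract and Applied Analysis*, vol. 2013, Article ID 832548, 2013.

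[10] A. Davydov, S. Jafarpour, A. V. Proskurnikov, and F. Bullo, "Non-Euclidean monotone operator theory and applications," arXiv:2303.11273.

[11] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM Journal on Optimization*, vol. 15, pp. 229–251, 2004.

[12] S. Kwapień, "Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients," *Studia Mathematica*, vol. 44, pp. 583–595, 1972.

[13] O. Heinävaara, "Tracial joint spectral measures," *Inventiones Mathematicae*, vol. 239, 2025.

[14] R. E. Bruck, "A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces," *Israel Journal of Mathematics*, vol. 32, pp. 107–116, 1979.

[15] R. R. Kallman and G.-C. Rota, "On the inequality $\|f'\|^2\le4\|f\|\,\|f''\|$," in *Inequalities II*, pp. 187–192, Academic Press, 1970.

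[16] Y. Kobayashi, "Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups," *Journal of the Mathematical Society of Japan*, vol. 27, pp. 640–665, 1975.

[17] J.-B. Baillon and R. E. Bruck, "The rate of asymptotic regularity is $O(1/\sqrt n)$," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 51–81, Marcel Dekker, 1996.

[18] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel Journal of Mathematics*, vol. 199, pp. 757–772, 2014.

[19] R. E. Bruck, "Nonexpansive projections on subsets of Banach spaces," *Pacific Journal of Mathematics*, vol. 47, pp. 341–355, 1973.

[20] E. J. McShane, "Extension of range of functions," *Bulletin of the American Mathematical Society*, vol. 40, pp. 837–842, 1934.
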